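# GRADIENT DESCENT WITH SPARSITY CONSTRAINTS: A SHORT PROOF OF STRONG SUBSEQUENTIAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenz, Maass, and Muoi studied a gradient method for the sum of a smooth, possibly non-convex discrepancy term and a weighted $\ell_p$-penalty, $1\le p\le 2$, on a Hilbert space. For a discrepancy term that is bounded from below and whose derivative has a weak-to-strong continuity property, and for step sizes that satisfy a majorization condition, they proved that a subsequence of the iterates converges strongly to a stationary point. We give a short, self-contained proof of this theorem in which stationarity and strong convergence follow from the same inequality. The proof uses no shrinkage formula, no subgradient condition for the subproblems, and no estimate of the distance between successive iterates. All exponents $p\in[1,2]$ are treated at once.

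**Key words.** nonlinear inverse problems, sparsity constraints, iterated soft shrinkage, strong convergence

**AMS subject classifications.** 65K10, 46N10, 90C48

## 1. Introduction.

Let $K(u)=f$ be an ill-posed, possibly nonlinear equation for an unknown $u$ in a real Hilbert space $\mathcal H$, and let $f^\delta$ be a noisy version of $f$. When $u$ is expected to be sparse in an orthonormal basis $\{\varphi_k\}_{k\in\Lambda}$, a common regularization is to minimize

$$\Theta(u):=F(u)+\Phi(u),\qquad \Phi(u):=\alpha\sum_{k\in\Lambda}\omega_k|\langle u,\varphi_k\rangle|^p. \tag{1.1}$$

The typical discrepancy term is $F(u)=\frac12\|K(u)-f^\delta\|^2$, which need not be convex. The quadratic approximation method replaces $\Theta$ near $u$ by

$$\Theta_s(v,u):=F(u)+\langle F'(u),v-u\rangle+\frac s2\|v-u\|^2+\Phi(v),\qquad s>0, \tag{1.2}$$

and iterates

$$u^{n+1}=J_{s^n}(u^n),\qquad J_s(u):=\operatorname*{argmin}_{v\in\mathcal H}\Theta_s(v,u). \tag{1.3}$$

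This minimization decouples into scalar problems, and its unique solution is obtained by soft shrinkage of the coefficients of $u-\frac1sF'(u)$.

For linear $K$ and a suitable constant step size, strong convergence of (1.3) goes back to Daubechies, Defrise, and De Mol [5]. For non-convex problems see, e.g., [3, 10]. The main theorem of Lorenz, Maass, and Muoi [10, Theorem 3.10] covers non-convex $F$ and variable step sizes. Under the hypotheses recalled in Section 3, it states that a subsequence of $\{u^n\}$ converges strongly to a stationary point of $\Theta$.

In this paper, we prove that theorem in full from two elementary observations. First, the next iterate does at least as well as any point on the segment from $u^n$ to a given $v$ does in the model (1.2). Second, on a ball one can subtract a multiple of $\|u\|^2$ from $\Phi(u)$ and still have a sum of nonnegative terms. Together they give the single inequality (3.5), which contains both assertions of the theorem. The only results used without proof are Fatou's lemma for sums and the existence of weakly convergent subsequences of bounded sequences.

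Section 2 reviews the known arguments and the origin of our tools. Section 3 contains the assumptions and the proof, and it does not depend on Section 2.

## 2. The known approaches to strong convergence.

### 2.1. Analysis of the shrinkage operator.

The proof in [10] first derives a three-point inequality and deduces $\|u^{n+1}-u^n\|\to0$ (Lemmas 3.4 and 3.6 there). It then passes to the weak limit in the shrinkage formula, separately for $p>1$ and $p=1$, with three classes of indices in the latter case (Lemmas 3.7 and 3.8). Strong convergence rests on Lemma 3.9, a variable step size version of [5, Lemma 3.18], for whose proof the reader is referred to [5].

### 2.2. Arguments for convex discrepancy terms.

Bredies and Lorenz [2] obtain strong convergence for linear $K$ and $p=1$ from a Bregman distance estimate. Garrigos, Rosasco, and Villa [7] show, for penalties containing an $\ell_1$-term, that the iterates lie in a finite-dimensional subspace. Both arguments use the convexity of $F$, so they do not give the theorem considered here.

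### 2.3. Subgradients and the Radon–Riesz property.

For non-convex $F$ with a Lipschitz and weak-to-strong continuous derivative, stationarity of weak accumulation points is known for general proper, convex, lower semi-continuous penalties; see Azmi and Bernreuther [1, Theorem 1]. The shortest proof of [10, Theorem 3.10] that we can assemble from the standard arguments has five steps:

1. Prove a decrease of $\Theta$ of order $\|u^{n+1}-u^n\|^2$, and deduce $\|u^{n+1}-u^n\|\to0$.
2. Derive the inclusion $s^n(u^n-u^{n+1})-F'(u^n)\in\partial\Phi(u^{n+1})$.
3. Pass to the limit along a shifted subsequence $u^{n_j+1}\rightharpoonup u^*$ to obtain stationarity.
4. Use the inclusion again to show $\Phi(u^{n_j+1})\to\Phi(u^*)$.
5. Apply the Radon–Riesz property of $\Phi$, namely that weak convergence and convergence of the values of $\Phi$ imply strong convergence; see Grasmair, Haltmeier, and Scherzer [8, Lemma 2 and Remark 3].

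Remark 3.5 compares our proof with this one. The text of the follow-up paper [11] was not available to us and is not part of the comparison.

### 2.4. The origin of the tools used here.

Comparison along a segment is the basic device of conditional gradient methods [3, 6], and Nesterov [12] applies it to the model (1.2) to derive rates for convex $F$. Lemma 3.2 below is an elementary inequality of Brezis–Lieb type [4]. Fatou's lemma is also the tool in [8, Lemma 2], where it is applied to a different sum. The idea of deducing a Radon–Riesz property from the weak lower semi-continuity of a penalty minus a Hilbert norm term appears in work on $\ell_1-\ell_2$ regularization; see Li and Ding [9, Lemma 2.9]. Our contribution is to combine these devices into a direct proof of the convergence theorem.

## 3. The quadratic approximation method for non-convex functionals.

We write $u_k:=\langle u,\varphi_k\rangle$ and work under the following assumptions.

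**ASSUMPTION 1** (Assumptions on $\mathcal H$ and $\Phi$). *The family $\{\varphi_k\}_{k\in\Lambda}$ is an orthonormal basis of the real Hilbert space $\mathcal H$. The penalty $\Phi:\mathcal H\to[0,\infty]$ is given by (1.1) with $\alpha>0$, $\omega_k\ge\omega_{\min}>0$, and $1\le p\le2$.*

In particular, $\Phi$ is convex and $\Phi(0)=0$. We set $\mu:=\alpha\omega_{\min}$.

**ASSUMPTION 2** (Assumptions on $F$).

1. *$F:\mathcal H\to\mathbb R$ is Fréchet differentiable.*
2. *$F$ is bounded from below. After adding a constant, $F\ge0$.*
3. *Whenever $v^j\rightharpoonup v$ and $\Theta(v^j)$ is nonincreasing, a subsequence of $\{F'(v^j)\}$ converges strongly to $F'(v)$.*

### 3.1. Step sizes and stationary points.

We require that, for some $\overline s<\infty$ and all $n$,

$$0<s^n\le\overline s\qquad\text{and}\qquad\Theta(u^{n+1})\le\Theta_{s^n}(u^{n+1},u^n). \tag{3.1}$$

**REMARK 3.1.** Assumptions 1 and 2 and condition (3.1) are all among the hypotheses of [10, Theorem 3.10]. That theorem also assumes that $\Theta$ has a minimizer, that $F'$ is Lipschitz continuous with constant $L\le\overline s$, and that $s^n\ge\underline s>0$. We use none of these three. The Lipschitz condition remains useful in practice, since it makes every $s^n\in[L,\overline s]$ admissible.

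Since $u^{n+1}$ minimizes $\Theta_{s^n}(\cdot,u^n)$ and $\Theta_s$ is nondecreasing in $s$, condition (3.1) gives

$$\Theta(u^{n+1})\le\Theta_{\overline s}(w,u^n)\qquad\text{for all }w\in\mathcal H. \tag{3.2}$$

This is the only property of the iteration that we need.

A point $u^*$ is *stationary* if $-F'(u^*)\in\partial\Phi(u^*)$, that is, if

$$\Phi(u^*)\le\Phi(v)+\langle F'(u^*),v-u^*\rangle\qquad\text{for all }v\in\mathcal H. \tag{3.3}$$

In that case $\Phi(u^*)<\infty$ and $\Theta_s(v,u^*)\ge\Theta_s(u^*,u^*)+\frac s2\|v-u^*\|^2$ for all $v$. Hence $u^*=J_s(u^*)$ for every $s>0$, which is the fixed point form of stationarity used in [10].

### 3.2. Convergence properties.

The first lemma concerns only the penalty.

**LEMMA 3.2.** *Let Assumption 1 hold. Then $\mu\|w\|^p\le\Phi(w)$ for all $w\in\mathcal H$. Moreover, if $v^j\rightharpoonup v$ and $\|v^j\|\le R$ for some $R>0$, then, with $c:=\mu R^{p-2}$,*

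$$\Phi(v)+c\limsup_{j\to\infty}\|v^j-v\|^2\le\limsup_{j\to\infty}\Phi(v^j).$$

*Proof.* If $\|w\|\le R$, then $|w_k|^2\le R^{2-p}|w_k|^p$. Hence every term of the sum

$$\Phi(w)-c\|w\|^2=\sum_{k\in\Lambda}\big(\alpha\omega_k|w_k|^p-c|w_k|^2\big)$$

is nonnegative. For $w\neq0$, the choice $R=\|w\|$ gives the first claim. For the second, we have $v^j_k\to v_k$ for each $k$, so Fatou's lemma applied to this sum yields

$$\Phi(v)\le\liminf_{j\to\infty}\Big(\Phi(v^j)-c\big(\|v^j\|^2-\|v\|^2\big)\Big).$$

The claim follows because $\|v^j\|^2-\|v\|^2=\|v^j-v\|^2+2\langle v^j-v,v\rangle$ and the last term tends to zero. □

The second lemma comes from inserting test points into (3.2).

**LEMMA 3.3.** *Let Assumption 1 and Conditions 1 and 2 of Assumption 2 hold, and let $\{u^n\}$ satisfy (3.2). Then $\{\Theta(u^n)\}_{n\ge1}$ is finite and nonincreasing, $\{u^n\}$ is bounded, and*

$$\limsup_{n\to\infty}\big(\Phi(u^n)+\langle F'(u^n),u^n-v\rangle\big)\le\Phi(v)\qquad\text{for all }v\in\mathcal H. \tag{3.4}$$

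*Proof.* In (3.2), the choice $w=0$ shows $\Theta(u^1)<\infty$, and $w=u^n$ shows $\Theta(u^{n+1})\le\Theta(u^n)$. As $\Theta\ge0$, it follows that $\Theta(u^n)-\Theta(u^{n+1})\to0$. The iterates are bounded because $\mu\|u^n\|^p\le\Phi(u^n)\le\Theta(u^1)$ for $n\ge1$.

For (3.4) we may assume $\Phi(v)<\infty$. Take $n\ge1$, $t\in(0,1)$, and $w=u^n+t(v-u^n)$ in (3.2). Using $\Phi(w)\le(1-t)\Phi(u^n)+t\Phi(v)$ and dividing by $t$, we get

$$\Phi(u^n)+\langle F'(u^n),u^n-v\rangle\le\Phi(v)+\frac{\Theta(u^n)-\Theta(u^{n+1})}{t}+\frac{t\,\overline s}{2}\|v-u^n\|^2.$$

Now let $n\to\infty$ and then $t\to0$. □

The two lemmas combine to give [10, Theorem 3.10].

**THEOREM 3.4.** *Let Assumptions 1 and 2 hold, let $u^0\in\mathcal H$, and let $\{u^n\}$ be generated by (1.3) with step sizes satisfying (3.1). Then a subsequence of $\{u^n\}$ converges strongly to a stationary point of $\Theta$. In fact, every weak accumulation point of $\{u^n\}$ is stationary and is the strong limit of a subsequence.*

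*Proof.* By Lemma 3.3, the sequence is bounded and therefore has weak accumulation points. Let $u^*$ be any of them. Since $\Theta(u^n)$ is nonincreasing, Condition 3 of Assumption 2 provides a subsequence with $u^{n_j}\rightharpoonup u^*$ and $F'(u^{n_j})\to F'(u^*)$. Thus $\langle F'(u^{n_j}),v-u^{n_j}\rangle\to\langle F'(u^*),v-u^*\rangle$ for every $v\in\mathcal H$. Lemma 3.2 and (3.4) now give, with a constant $c>0$,

$$\Phi(u^*)+c\limsup_{j\to\infty}\|u^{n_j}-u^*\|^2\le\limsup_{j\to\infty}\Phi(u^{n_j})\le\Phi(v)+\langle F'(u^*),v-u^*\rangle. \tag{3.5}$$

Dropping the term with $c$ gives (3.3), so $u^*$ is stationary and $\Phi(u^*)<\infty$. Taking $v=u^*$ gives $\|u^{n_j}-u^*\|\to0$. □

**REMARK 3.5.**

- Steps 1 and 2 of Section 2.3 are replaced by one substitution into (3.2), and Steps 3–5 merge into (3.5). There is no shift of the index and no need to extract a convergent subsequence of step sizes.
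- The passage from weak to strong convergence, which Sections 2.1 and 2.3 take from [5] and [8], is proved in full in Lemma 3.2.
- The property $\|u^{n+1}-u^n\|\to0$ is not used even implicitly. The proof applies to every sequence satisfying (3.2), and such a sequence need not have this property. For example, let $\mathcal H=\mathbb R$, $\Phi(u)=|u|$, and $F(u)=2/(1+u^2)$. Then $\Theta(\pm1)=2$ and $\Theta_{\overline s}(w,\pm1)\ge2\mp w+|w|\ge2$, so $u^n=(-1)^n$ satisfies (3.2).

## 4. Conclusion.

Under Assumptions 1 and 2 and the step size condition (3.1), the iterates of the quadratic approximation method are bounded, and each weak accumulation point is both a strong accumulation point and a stationary point. This contains the convergence theorem of [10] and, like that theorem, concerns subsequences. The algorithm enters the proof only through (3.2). The penalty enters only through its convexity, the value $\Phi(0)=0$, and Lemma 3.2.
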